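# CONVEX IMAGE DENOISING VIA NON-CONVEX REGULARIZATION: A COUNTEREXAMPLE AND SHORT PROOFS OF THE CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lanza, Morigi and Sgallari (2016) states that their Convex Non-Convex (CNC) denoising functional is strictly convex when $a<\mu\Delta^2/3$. Here $a$ is the concavity parameter, $\mu$ the fidelity weight and $\Delta$ the grid step. We show that this statement is false on every $N\times N$ grid with $N\ge3$, for every admissible family of penalties and every observed image. For periodic or reflective boundaries it becomes true when $1/3$ is replaced by $1/8$, and no larger constant works for all $N$. Both facts have proofs of a few lines. We also correct the accompanying saddle-point theorem by adding a condition on the augmented Lagrangian parameters. Within the corrected convexity range, this condition is sharp for the four penalties of the original paper.

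**Key words.** image denoising; non-convex regularization; semiconvexity; counterexample; augmented Lagrangian.

## 1. Introduction

Recovering an image from a noisy observation $b\in\mathbb R^n$ requires smoothing that spares edges. Concave functions of the gradient magnitude are suited to this task, but they may give the cost several minima. The CNC strategy, which goes back to Blake and Zisserman [2] and Nikolova [9], limits the concavity so that the total cost stays convex. Lanza, Morigi and Sgallari [7] apply it to

$$\mathcal J(u)=\sum_{p\in\Omega}\phi\big(\|(Du)_p\|;a\big)+\frac\mu2\|u-b\|^2,\qquad \mu>0,\quad a\ge0. \tag{1.1}$$

Here $\Omega=\{1,\dots,N\}^2$, $N\ge2$, $n=N^2$, vector norms are Euclidean, and

$$(Du)_{i,j}=\frac1\Delta\big(u_{i+1,j}-u_{i,j},\;u_{i,j+1}-u_{i,j}\big). \tag{1.2}$$

A *boundary rule* defines the values with an index $N+1$ as linear functions of $u$. The *periodic* rule reads that index as $1$, and the *reflective* rule reads it as $N$. Unless a rule is named, it is arbitrary.

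The main result of [7], Theorem 3.4, asserts that under assumptions A1)–A4) below,

$$a<\frac{\mu\Delta^2}{3}\quad\Longrightarrow\quad \mathcal J\text{ is strictly convex}. \tag{1.3}$$

Our aim was a simpler proof of (1.3). **No proof at full strength exists, because (1.3) is false.** We refute it, locate the error, and prove the statement with the best possible constant, $1/8$, for periodic and reflective boundaries. The proof needs none of the lattice partition, change of variables or Hessian minors used in [7].

The sufficiency half of the corrected result is a standard argument, and we claim no novelty for it. A semiconvex penalty composed with a linear map can be offset by a strongly convex term, at a cost given by the squared operator norm. See Möllenhoff et al. [8] and Bartz, Campoy and Phan [1, Remark 4.4], whose transfer of a quadratic term we use. Selesnick, Parekh and Bayram [12] treat one-dimensional signals, and Parekh and Selesnick [10] find the critical parameter for tight frames by a Hessian computation. The bound $\|D\|^2\le8/\Delta^2$ is classical [3], and the constant $1/8$ is in use for a related minimax-concave model [6, Section 4.2]. As we recall it, the later segmentation paper of Chan, Lanza, Morigi and Sgallari [4] works with the constant $1/9$ and also restricts the augmented Lagrangian parameter. For another related model, El Guide et al. [5] obtain saddle points from sufficient conditions for joint convexity of the augmented Lagrangian. We follow that approach in Section 4.

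What we have not seen elsewhere is the explicit refutation of (1.3), and the sharp saddle-point condition of Theorem 4.2 with its proof by the Cauchy–Schwarz inequality.

Section 2 fixes the class of penalties. Section 3 refutes and corrects (1.3), and Section 4 does the same for the saddle-point theorem of [7]. Section 5 gives examples that can be checked by hand, and Section 6 concludes.

## 2. Non-convex penalty functions

We write $\phi(r)$ for $\phi(r;a)$. Throughout the paper we make the assumptions of [7]:

- A1) $\phi$ is continuous on $[0,\infty)$ and of class $\mathcal C^2$ on $(0,\infty)$;
- A2) $\phi'(r)>0$ for $r>0$;
- A3) $\phi''(r)\le0$ for $r>0$;
- A4) $\phi(0)=0$, $\ \sup_{r>0}\phi'(r)=1$ and $\ \inf_{r>0}\phi''(r)=-a$.

A further property is assumed only where it is named:

- A5) $\phi''(r)>-a$ for $r>0$, and $\phi''(r)\to-a$ as $r\searrow0$.

For $a>0$, the four penalties used in [7] are as follows, with $x=ar$.

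| | $\phi(r)$ | $-\phi''(r)/a$ |
|---|---|---|
| $\phi_{\log}$ | $\log(1+x)/a$ | $(1+x)^{-2}$ |
| $\phi_{\rm rat}$ | $r/(1+x/2)$ | $(1+x/2)^{-3}$ |
| $\phi_{\rm atan}$ | $\frac{2}{a\sqrt3}\big(\arctan\frac{1+2x}{\sqrt3}-\frac\pi6\big)$ | $(1+2x)/(1+x+x^2)^2$ |
| $\phi_{\exp}$ | $(1-e^{-x})/a$ | $e^{-x}$ |

The last column shows that all four satisfy A5). For $t=(t_p)_{p\in\Omega}$ with $t_p\in\mathbb R^2$, define

$$\psi(r):=\phi(r)+\frac a2r^2,\qquad \Psi(t):=\sum_{p\in\Omega}\psi(\|t_p\|). \tag{2.1}$$

**PROPOSITION 2.1.** *The function $\Psi$ is convex. Under A5) it is strictly convex.*

*Proof.* On $(0,\infty)$ we have $\psi'>0$ and $\psi''\ge0$. By continuity, $\psi$ is strictly increasing and convex on $[0,\infty)$. Hence, for $x\ne y$ in $\mathbb R^2$ and $0<\theta<1$,

$$\psi(\|\theta x+(1-\theta)y\|)\le\psi(\theta\|x\|+(1-\theta)\|y\|)\le\theta\psi(\|x\|)+(1-\theta)\psi(\|y\|).$$

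The first inequality is strict if $\|x\|=\|y\|$. Under A5) we have $\psi''>0$, so the second is strict if $\|x\|\ne\|y\|$. Summing over the pixels gives both claims. $\square$

## 3. Convexity conditions

Let $\kappa:=\|D\|^2>0$ be the largest eigenvalue of $D^TD$. We first give a sufficient condition and a necessary one, and then evaluate them for the differences (1.2).

**PROPOSITION 3.1.** *The functional $\mathcal J$ is convex if $a\kappa\le\mu$, and strictly convex if $a\kappa<\mu$.*

*Proof.* By (2.1),

$$\mathcal J(u)=\Psi(Du)+\tfrac12\big(\mu\|u\|^2-a\|Du\|^2\big)+\text{an affine function of }u. \tag{3.1}$$

The first term is convex. The second is a quadratic form bounded below by $\frac12(\mu-a\kappa)\|u\|^2$. $\square$

**PROPOSITION 3.2.** *Let $v\in\mathbb R^n$ and $r_p:=\|(Dv)_p\|$. If $\mathcal J$ is convex, then*

$$\mu\|v\|^2+\sum_{p:\,r_p>0}r_p^2\,\phi''(sr_p)\ge0\qquad\text{for all }s>0. \tag{3.2}$$

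*Proof.* The left side is the second derivative of $s\mapsto\mathcal J(sv)$. $\square$

**THEOREM 3.3.** *Let $\phi$ satisfy A1)–A4), and let $b\in\mathbb R^n$ be arbitrary.*

*(a) For periodic or reflective boundaries, $\mathcal J$ is strictly convex if*

$$a<\frac{\mu\Delta^2}{8}. \tag{3.3}$$

*(b) For any boundary rule, $\mathcal J$ is not convex if*

$$a>\Big(\frac N{N-1}\Big)^2\,\frac{\mu\Delta^2}{8}. \tag{3.4}$$

*(c) For periodic boundaries and even $N$, $\mathcal J$ is convex if and only if $a\le\mu\Delta^2/8$.*

*Proof.* (a) The quantity $\Delta^2\|Du\|^2$ is a sum of terms $(u_p-u_q)^2\le2u_p^2+2u_q^2$ with $p\ne q$, and each pixel occurs in at most four of them. Thus $\kappa\le8/\Delta^2$, and Proposition 3.1 applies.

(b) Suppose that $\mathcal J$ is convex, and take the checkerboard $v_{i,j}=(-1)^{i+j}$ in (3.2). Then $\|v\|^2=N^2$, and $r_p^2=8/\Delta^2$ at the $(N-1)^2$ pixels with $i,j<N$. By A3), the other pixels contribute non-positive terms. Hence

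$$\mu N^2+(N-1)^2\,\frac8{\Delta^2}\,\phi''\Big(\frac{\sqrt8\,s}\Delta\Big)\ge0\qquad\text{for all }s>0.$$

Taking the infimum over $s$ and using A4) gives $\mu N^2\ge8a(N-1)^2/\Delta^2$, contrary to (3.4).

(c) Now $r_p^2=8/\Delta^2$ at all $N^2$ pixels, so the argument of (b) gives $a\le\mu\Delta^2/8$. The converse follows from Proposition 3.1 and $\kappa\le8/\Delta^2$. $\square$

For $N\ge3$, the right side of (3.4) is at most $\frac9{32}\mu\Delta^2$, and $\frac9{32}<\frac13$. So (1.3) fails on every such grid. Letting $N\to\infty$ in (3.4) shows that $1/8$ is the largest constant valid for all grid sizes.

Under A5), the threshold can be found exactly on each grid.

**COROLLARY 3.4.** *Under A1)–A5), for any boundary rule and any $b$, the following are equivalent: $\mathcal J$ is convex; $\mathcal J$ is strictly convex; $a\kappa\le\mu$.*

See the appendix for the proof.

For periodic boundaries and even $N$, the checkerboard shows that $\kappa=8/\Delta^2$. For reflective boundaries, $\Delta^2D^TD$ is the Kronecker sum of two path Laplacians. Each has eigenvalues $4\sin^2\frac{k\pi}{2N}$, $0\le k<N$ (see [13]), so $\kappa=\frac8{\Delta^2}\cos^2\frac\pi{2N}$.

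It remains to locate the error in [7]. That proof reduces the problem to the convexity of

$$f(x)=\frac\mu6\|x\|^2+\phi\Big(\frac1\Delta\sqrt{(x_2-x_1)^2+(x_3-x_1)^2}\Big),\qquad x\in\mathbb R^3.$$

The proof of [7, Proposition 3.2] then substitutes $x=Ty$ and writes $\|y\|^2$ for $\|Ty\|^2$. However, the second column of $T$ is $\frac{\sqrt2}6(2,-1,-1)^T$, whose squared length is $1/3$. The coefficient of $y_2^2$ in [7, (6.2)] should therefore be $\mu/18$ rather than $\mu/6$. Indeed, for $s>0$,

$$f(2s,-s,-s)=\mu s^2+\phi(3\sqrt2\,s/\Delta),$$

which is convex only if $a\le\mu\Delta^2/9$. Even after repair, the reduction to $f$ cannot reach (3.3).

## 4. The saddle-point problem for ADMM

To apply the Alternating Direction Method of Multipliers (ADMM), [7] introduces the constraints $z=u$ and $t=Du$. Write $x=(u,z,t)$ and $Ax=(z-u,\,t-Du)$. For $\beta_z,\beta_t>0$, the augmented Lagrangian is $\mathcal L(x;\lambda)=P(x)-\langle\lambda,Ax\rangle$, where

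$$P(x)=\sum_{p\in\Omega}\phi(\|t_p\|)+\frac\mu2\|z-b\|^2+\frac{\beta_z}2\|z-u\|^2+\frac{\beta_t}2\|t-Du\|^2. \tag{4.1}$$

A *saddle point* is a pair $(x^*;\lambda^*)$ such that

$$\mathcal L(x^*;\lambda)\le\mathcal L(x^*;\lambda^*)\le\mathcal L(x;\lambda^*)\qquad\text{for all }x,\lambda. \tag{4.2}$$

Theorem 4.4 of [7] asserts that a saddle point exists when $a<\mu\Delta^2/3$, and its proof also assumes $\beta_t>a$. That proof checks minimality in $u$, $z$ and $t$ separately, which does not imply joint minimality. Correcting the constant $1/3$ is not enough to repair the statement.

**PROPOSITION 4.1.** *At any saddle point, $x^*=(u^*,u^*,Du^*)$ for a global minimizer $u^*$ of $\mathcal J$.*

*Proof.* The affine function $\lambda\mapsto\mathcal L(x^*;\lambda)$ has a maximum, so $Ax^*=0$. For $x=(u,u,Du)$, the second inequality in (4.2) then reads $\mathcal J(u^*)\le\mathcal J(u)$. $\square$

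**THEOREM 4.2.** *Assume A1)–A4) and $a\kappa<\mu$, and put*

$$S:=\frac\kappa\mu+\frac\kappa{\beta_z}+\frac1{\beta_t}. \tag{4.3}$$

*(a) If $aS\le1$, a saddle point exists for every $b$. Every saddle point has $x^*=(u^*,u^*,Du^*)$, where $u^*$ is the unique minimizer of $\mathcal J$.*

*(b) If $aS>1$ and A5) holds, there is an image $b$ for which no saddle point exists.*

The proof, given in the appendix, uses neither Clarke gradients nor Bregman distances.

## 5. Numerical examples

We take $\Delta=1$ in all three examples.

**Example 1.** Uniqueness of the minimizer also fails in the range (1.3). Take periodic boundaries, even $N$, and

$$\mu=32,\qquad a=9<\frac\mu3,\qquad \phi(r)=\phi_{\rm rat}(r)=\frac{2r}{2+9r},\qquad b_{i,j}=\frac{(-1)^{i+j}}{9\sqrt2}.$$

Then $\|b\|^2=n/162$ and $\|(Db)_p\|=2/9$ for all $p$. Substitution gives

$$\mathcal J(0)=\mathcal J(b/2)=\frac{8n}{81}<\frac n{10}=\mathcal J(b/4),$$

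which violates midpoint convexity. Moreover, let $u$ be any image and put $r_p=\|(Du)_p\|$. Since $\kappa=8$, we have $16\|u-b\|^2\ge2\|Du-Db\|^2\ge2\sum_p(r_p-\frac29)^2$. Therefore

$$\mathcal J(u)\ge\sum_p\Big[\frac{2r_p}{2+9r_p}+2\Big(r_p-\frac29\Big)^2\Big]=\frac{8n}{81}+\sum_p\frac{2r_p(9r_p-1)^2}{9(2+9r_p)}\ge\frac{8n}{81}.$$

So $0$ and $b/2$ are distinct global minimizers.

**Example 2.** Take periodic boundaries, even $N$, any of the four penalties, $a=1$, $\mu=16$ and $\beta_z=\beta_t=\beta$. Then $\mathcal J$ is strictly convex and $S=\frac12+\frac9\beta$. By Theorem 4.2, a saddle point exists for every $b$ exactly when $\beta\ge18$. The proof in [7] asks only for $\beta>1$.

**Example 3.** The experiments in [7] use $N=256$ and $a=\tau_c\mu/3$. For periodic or reflective boundaries, Theorem 3.3 gives strict convexity when $\tau_c<0.375$. For any boundary rule, it gives non-convexity when $\tau_c\ge0.378$. The runs with $\tau_c=2/3$ and with the preferred value $\tau_c=0.99$ therefore concern non-convex functionals. This leaves the reported restoration quality unchanged, but those runs have no guarantee of global optimality from convexity.

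## 6. Conclusions

The convexity theorem of [7] is false as stated. For periodic and reflective boundaries, the best constant independent of the grid size is $1/8$. Transferring one quadratic term proves sufficiency, and a checkerboard proves optimality. When $a\kappa<\mu$, the condition $aS\le1$ ensures a saddle point for all data, and under A5) it is also necessary for this. We make no claim about convergence of the ADMM iteration with adaptive parameters.

## APPENDIX

**Proof of Corollary 3.4.** Suppose that $\mathcal J$ is convex. In (3.2), let $v$ be a unit eigenvector of $D^TD$ for the eigenvalue $\kappa$, so that $\sum_pr_p^2=\kappa$. Letting $s\searrow0$ and using A5) gives $a\kappa\le\mu$.

Now suppose that $a\kappa\le\mu$, and restrict (3.1) to a line with direction $h\ne0$. All its terms are convex. If $Dh\ne0$, the first is strictly convex by Proposition 2.1. If $Dh=0$, the second has second derivative $\mu\|h\|^2>0$. So $\mathcal J$ is strictly convex, and in particular convex. $\square$

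**Proof of Theorem 4.2.** We use two textbook facts about a convex function $F:\mathbb R^m\to\mathbb R$ [11, Theorems 23.4 and 27.4]:

1. $F$ has a subgradient at every point.
2. If $x^*$ minimizes $F$ over a linear subspace $M$, then some subgradient of $F$ at $x^*$ lies in $M^\perp$.

The functional $\mathcal J$ is continuous, and it is coercive because $\phi\ge0$. It is strictly convex by Proposition 3.1. So for each $b$ it has a unique minimizer $u^*$. By Proposition 4.1, every saddle point has $x^*=(u^*,u^*,Du^*)$.

(a) Define the quadratic form

$$Q(x):=\mu\|z\|^2+\beta_z\|u-z\|^2+\beta_t\|t-Du\|^2.$$

Since $t=Dz+D(u-z)+(t-Du)$, the triangle and Cauchy–Schwarz inequalities give

$$\|t\|^2\le\big(\sqrt\kappa\,\|z\|+\sqrt\kappa\,\|u-z\|+\|t-Du\|\big)^2\le S\,Q(x).$$

As $aS\le1$, the form $Q(x)-a\|t\|^2$ is non-negative. Hence

$$P(x)=\Psi(t)+\tfrac12\big(Q(x)-a\|t\|^2\big)+\text{an affine function of }x$$

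is convex. Because $P(u,u,Du)=\mathcal J(u)$, the point $x^*=(u^*,u^*,Du^*)$ minimizes $P$ over $\ker A$. By fact 2, $P$ has a subgradient of the form $A^T\lambda^*$ at $x^*$. This is the second inequality in (4.2). The first holds with equality, since $Ax^*=0$.

(b) Let $v$ be a unit eigenvector of $D^TD$ for the eigenvalue $\kappa$, and put $r_p=\|(Dv)_p\|$. By A5),

$$R(s):=\sum_{p:\,r_p>0}r_p^2\,\phi''(sr_p)\longrightarrow-a\kappa\qquad\text{as }s\searrow0.$$

Since $aS>1$, we can fix $s>0$ with $\kappa+SR(s)<0$.

Let $\mathcal J_0$ be the convex functional (1.1) with zero data. By fact 1, it has a subgradient $g$ at $sv$. Choose $b=g/\mu$. Then $\mathcal J(u)=\mathcal J_0(u)-\langle g,u\rangle+\text{const}$, so $u^*=sv$. Any saddle point must therefore have $x^*=(sv,sv,sDv)$.

Consider the direction $h=(h_u,h_z,h_t)$ given by

$$h_u=\Big(\frac\kappa\mu+\frac\kappa{\beta_z}\Big)v,\qquad h_z=\frac\kappa\mu\,v,\qquad h_t=S\,Dv.$$

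Then $h_u-h_z=\kappa v/\beta_z$ and $h_t-Dh_u=Dv/\beta_t$, so

$$Q(h)=\frac{\kappa^2}\mu+\frac{\kappa^2}{\beta_z}+\frac\kappa{\beta_t}=\kappa S.$$

The $t$-component of $x^*+\varepsilon h$ is $(s+\varepsilon S)Dv$. Thus, for any $\lambda$, the function $\varepsilon\mapsto\mathcal L(x^*+\varepsilon h;\lambda)$ is of class $\mathcal C^2$ near $0$, and its second derivative at $0$ is

$$Q(h)+S^2R(s)=S\big(\kappa+SR(s)\big)<0.$$

So $x^*$ does not minimize $\mathcal L(\cdot\,;\lambda)$ for any $\lambda$, and no saddle point exists. $\square$
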